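# Quantum state tomography with inefficient detectors: what driving and feedback can recover

Claude

*Autonomous unpublished manuscript*

**Abstract.** The initial state of a monitored quantum system can be reconstructed from its measurement records even when only a fraction $\eta$ of the emitted signal is detected. We ask how much of the lost precision can be recovered by driving the system during the measurement. The system is finite dimensional, and its coupling operators are fixed and share the efficiency $\eta$. Arbitrary unitary pulses, measurement-based feedback and quantum storage of the collected light are allowed. In the continuous-time limit, the best Fisher information per trajectory (its trace at the maximally mixed state) behaves in one of three ways. It equals that of an ideal measurement for all $\eta>0$ exactly when the couplings are diagonal in a common orthonormal basis. Otherwise, it stays bounded away from zero if the couplings allow a generalized form of electron shelving. In all remaining cases it is of order $\eta$. For a qubit observed through its fluorescence without storage of the light, we determine all achievable Fisher matrices at every full-rank state: they form the Gill–Massar region scaled by the detected fraction of the emission. Storing the light beats this limit when $\eta<2/3$.

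## I. Introduction

Tomography is often carried out by recording the field that a system emits over a finite time. Six *et al.* [1] showed how to exploit such records in the presence of imperfections and decoherence. The adjoint quantum filter attaches an operator $E_k$ to each record $k$, and records $k_1,\dots,k_N$ have likelihood

$$
\mathbb P(Y\,|\,\rho)=\prod_{j=1}^N \operatorname{Tr}(\rho E_{k_j}). \tag{1}
$$

They applied this formula to an undriven qubit whose fluorescence was detected with efficiency $\eta=0.24$. Their filter, however, accepts any time-dependent Hamiltonian. Since the measurement is not instantaneous, a drive changes the operators $E_k$, and it can make the qubit emit arbitrarily many photons. Can it make up for the photons that are lost?

In some systems it can. Electron shelving [2] and repeated quantum non-demolition (QND) readout [3] give reliable outcomes with poor detectors. Drives have also been used to make a continuous record informationally complete [4]. The known optimality results address other problems. References [5,6] optimize a control applied before a noisy instantaneous measurement. References [7,8] optimize the purity of the current state, which feedback can increase while erasing the initial one.

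The closest result is due to Wolff, Malz and Trivedi [9, Theorem 7]. They prove that an unobserved system forgets its initial state, at a rate independent of the drive, if and only if its jump operators have no two nonzero orthogonal invariant subspaces. This criterion decides what can be stored, and it differs from the criterion for what can be read. A $\Lambda$ system stores a qubit forever in its ground states. We will see that no drive reads this qubit well at low efficiency.

We give here the criterion for readout, in any finite dimension and for any number of equally efficient channels (Theorem 1). That shelving and QND couplings suffice is the familiar direction. The new part is that they are necessary, even with unlimited recording time, feedback, and a quantum memory for the collected light. For the qubit of [1], with dephasing neglected and no memory, we solve the problem exactly (Theorem 2). This extends the bound of Gill and Massar [10] from ideal measurements to inefficient fluorescence detection under arbitrary control. To our knowledge, both theorems are new.

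Section II defines the protocols, states the classification and proves its lower bounds. Section III treats the qubit and compares its optimum with heterodyne detection. The upper bounds of the classification are proved in the appendices.

## II. Discrete-time setting

### A. Protocols and adjoint states

Fix coupling operators $L_1,\dots,L_m$ on $\mathbb C^d$, not all multiples of $I$, and an efficiency $0<\eta\le1$. Set

$$
\Gamma=\sum_\nu L_\nu^\dagger L_\nu,\qquad
\mathcal L(X)=\sum_\nu L_\nu XL_\nu^\dagger-\tfrac12(\Gamma X+X\Gamma).
$$

Take a sampling time $\delta$ with $\delta\|\Gamma\|<1$, and let $M_0=\sqrt{I-\delta\Gamma}$. During one step, the system emits into a collected probe and a lost probe according to the isometry

$$
V=M_0\otimes|0,0\rangle+\sqrt\delta\sum_\nu L_\nu\otimes\big(\sqrt\eta\,|\nu,0\rangle+\sqrt{1-\eta}\,|0,\nu\rangle\big). \tag{2}
$$

Here $|0\rangle$ is the vacuum and $|\nu\rangle$ is a photon in channel $\nu$. Tracing out both probes gives a channel $\Phi=e^{\delta\mathcal L}+O(\delta^2)$, independent of $\eta$.

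A *protocol* of duration $T$ has $n=\lfloor T/\delta\rfloor$ steps. Before each step, a unitary pulse is applied to the system. After each step, the detector applies an instrument to the collected probe and to its own quantum memory, of any finite size. Pulses and instruments may depend on the classical record obtained so far, which may include random numbers. The lost probes are never accessed, and the system is not measured in any other way. A protocol is *memoryless* if it has no quantum memory. Outcome sets are finite, and continuous signals are covered by binning.

Every protocol defines a POVM $(E_k)$ on the initial state, indexed by the complete records. Take, for instance, a memoryless protocol with one operator $L$ and the rank-one probe measurement $\alpha_y\langle0|+\beta_y\langle1|$. Its filter is built from

$$
\mathbf K_y(\rho)=M_y\rho M_y^\dagger+|\alpha_y|^2(1-\eta)\delta\,L\rho L^\dagger,\qquad
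M_y=\alpha_yM_0+\beta_y\sqrt{\eta\delta}\,L. \tag{3}
$$

Gaussian weights $|\alpha_y|^2$, with $\beta_y/\alpha_y$ the normalized signal, give a trace-preserving version of the diffusive discretization in [1]. Propagating $I$ backwards through the pulses and the maps $\mathbf K_y^*$ gives $E_k$, the unnormalized adjoint state.

### B. Quantum-state tomography

Write $E^\circ$ for the traceless part of $E$ and $\|\cdot\|_2$ for the Frobenius norm. Omitting zero effects, define

$$
\chi=\sum_k\frac{\|E_k^\circ\|_2^2}{\operatorname{Tr}E_k}=\sum_k\frac{\operatorname{Tr}E_k^2}{\operatorname{Tr}E_k}-1 .
$$

Then $\chi\le d-1$, with equality for rank-one POVMs [10], and merging outcomes cannot increase $\chi$.

In Frobenius-orthonormal coordinates, the Fisher matrix at $I/d$ has trace $d\chi$. The Cramér–Rao bound on the mean squared error after $N$ trajectories is therefore at least $(d^2-1)^2/(Nd\chi)$. An initial pulse drawn from a unitary 2-design makes the Fisher matrix scalar and gives equality. Thus $(d-1)/\chi$ trajectories are worth one ideal measurement. We study

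$$
\chi^*(\eta)=\sup_T\ \limsup_{\delta\to0}\ \sup_{\text{protocols}}\chi .
$$

We also use the Hellinger distance $h$ between laws of the record, defined by $h^2=\sum_k(\sqrt{p_k}-\sqrt{q_k})^2$.

A subspace is *invariant* if every $L_\nu$ maps it into itself. We say that the couplings *allow shelving* if there are nonzero orthogonal invariant subspaces $\mathcal S_0,\mathcal S_1$ such that some $L_\nu$ is not a multiple of the identity on $\mathcal S_0\oplus\mathcal S_1$.

**Theorem 1.** *There are constants $c,C>0$, depending only on the $L_\nu$, such that the following holds for all $0<\eta\le1$.*

*(a) If the $L_\nu$ are diagonal in a common orthonormal basis, then $\chi^*(\eta)=d-1$.*

*(b) If they are not, but allow shelving, then*
$$
2/d\le\chi^*(\eta)\le d-1-c(1-\eta). \tag{4}
$$

*(c) If they do not allow shelving, then*
$$
c\,\eta\le\chi^*(\eta)\le C\eta. \tag{5}
$$
*In this case, for every $T$ and all $\delta$ small enough (depending on $T$ and $\eta$), every protocol and every pair of initial states satisfy $h^2\le C\eta$.*

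*The lower bounds are reached without memory or feedback.*

The couplings in (a) allow shelving, so the three cases are exclusive. Since $h^2$ is subadditive over independent trajectories, in case (c) even two orthogonal states need of order $1/\eta$ trajectories to be told apart.

Two qubits with one collective decay channel belong to case (b), with the singlet and triplet as the two subspaces. The following systems belong to case (c).

- Any finite number of qubits with separate decay channels $\sigma_-^{(j)}$, however they are made to interact. Every nonzero invariant subspace contains the ground state.
- A truncated cavity whose couplings include the annihilation operator, for the same reason.
- The $\Lambda$ system $L_1=|g_1\rangle\langle e|$, $L_2=|g_2\rangle\langle e|$. Its proper invariant subspaces lie in the ground space, where both operators vanish.

The mechanism behind (c) is that, without shelving, scattering a bounded number of photons erases a fixed fraction of every difference between states. The detector sees only a fraction $\eta$ of these photons.

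A detector can attenuate any channel. The upper bounds therefore also hold for unequal efficiencies, with $\eta=\max_\nu\eta_\nu$ and with unmonitored channels counted among the $L_\nu$.

### C. Comparison of protocols

Purify the detector, write its outcomes into registers, and implement the feedback by controlled operations. A protocol then becomes an isometry $\mathcal V$, and $E_k=\mathcal V^\dagger\Pi_k\mathcal V$, where $\Pi_k$ projects on record $k$.

Suppose that the same controller is run with two step maps $V'$ and $V''$. The scalar product of the two global vectors changes only during the steps, each time by

$$
\langle\Psi'|\,(V'^\dagger V''-I)\,|\Psi''\rangle. \tag{6}
$$

For $n$ isometric steps, this gives

$$
\|\mathcal V'-\mathcal V''\|^2\le2n\,\|V'^\dagger V''-I\|. \tag{7}
$$

As a first use, we show that the couplings may be *shifted*, $L_\nu\to L_\nu-z_\nu I$. Let $V_z$ be the shifted step, and set

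$$
Z=\sum_\nu\big(z_\nu|\nu\rangle\langle0|-\bar z_\nu|0\rangle\langle\nu|\big),\qquad
D=e^{-\sqrt{\eta\delta}\,Z}\otimes e^{-\sqrt{(1-\eta)\delta}\,Z}.
$$

Then $DV-V_z=O(\delta)$. The operator $B=(DV)^\dagger V_z-I$ is $O(\delta)$ and satisfies

$$
B+B^\dagger=-(DV-V_z)^\dagger(DV-V_z)=O(\delta^2).
$$

The unitary $W=e^{(B-B^\dagger)/2}$ thus gives $(DVW)^\dagger V_z=I+O(\delta^2)$.

Now $W$ can be included in the pulses and the first factor of $D$ in the detector. The second factor of $D$ does not affect the record. By (7), any protocol for the shifted couplings is reproduced by one for the original couplings, up to $O(\sqrt{T\delta})$ in the isometry.

By Cauchy–Schwarz, $\sum_k\|E_k'-E_k''\|_1\le2d\|\mathcal V'-\mathcal V''\|$. Moreover $E\mapsto\operatorname{Tr}E^2/\operatorname{Tr}E$ is Lipschitz on positive operators. Hence $\chi$ and $h$ change by $o(1)$ as $\delta\to0$, uniformly over protocols of duration $T$. Shifts also preserve the three cases of Theorem 1.

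### D. Photon-counting protocols reaching the lower bounds

We count photons and use pulses $e^{-iH\delta}$, together with finitely many other pulses. As $\delta\to0$, the evolution with no click has generator $-i[H,\cdot]+\mathcal L-\eta\sum_\nu L_\nu\cdot L_\nu^\dagger$.

We need one observation. If some $L_\nu$ is not scalar, then $e^{-i\varphi}L_\nu+e^{i\varphi}L_\nu^\dagger$ is not scalar for some $\varphi$. A large shift $z_\nu=te^{i\varphi}$ then makes both $\Gamma$ and $\Gamma'=\sum_\nu L_\nu L_\nu^\dagger$ non-scalar.

*Case (a).* Shift so that one basis vector is annihilated by all the $L_\nu$. At least one other basis vector is bright. Counting preserves each basis vector, and a long count reveals whether it is dark, with error tending to zero.

For every pair $i\ne j$, permute $i$ to a dark level and $j$ to a bright one, count, and permute back. The results identify the initial basis vector. After merging outcomes, we have $\langle j|E_j|j\rangle\to1$ for every $j$. This forces $E_j\to|j\rangle\langle j|$, so $\chi\to d-1$.

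*Case (b).* Let $P_i$ project on $\mathcal S_i$, of dimension $d_i$, and let $P=P_0+P_1$. As in [9,11], cancel the leakage out of these subspaces with

$$
H=\tfrac i2\big[(I-P)\Gamma P-P\Gamma(I-P)\big].
$$

We have $(-iH-\Gamma/2)P=-P\Gamma P/2$ and $P_1\Gamma P_0=0$. Each $\mathcal S_i$ is thus preserved and carries the dynamics of the restricted operators. Denote by $\Gamma_i,\Gamma_i'$ the operators $\Gamma,\Gamma'$ of these restrictions.

Repeat the following round. Apply a random Weyl unitary in each subspace, which produces $P_i/d_i$ whatever the past. Count for a time $\tau$, apply a unitary $U_i$ in $\mathcal S_i$, and count again for a time $\tau$. The round succeeds if both counts contain a click. For an initial state in $\mathcal S_i$, successes are independent and have probability

$$
p_i=\eta^2\tau^2\operatorname{Tr}(\Gamma_iU_i\Gamma_i'U_i^\dagger)/d_i+O(\tau^3).
$$

We choose the shift, and with it $H$, so that $p_0\ne p_1$ for small $\tau$. If all the $L_\nu$ are scalar on each subspace, shift their values on $\mathcal S_0$ to zero. Then $p_0=0<p_1$. Otherwise, shift so that $\Gamma_i$ and $\Gamma_i'$ are non-scalar for one value of $i$. The corresponding trace depends on $U_i$, so it can be made different from the other one.

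Many rounds then distinguish the two subspaces with vanishing error. The resulting binary POVM $(E,I-E)$ has $\|E^\circ\|_2^2\ge\frac12-o(1)$. Since $1/\operatorname{Tr}E+1/(d-\operatorname{Tr}E)\ge4/d$, we obtain $\chi^*\ge2/d$.

*Case (c).* Shift so that $\Gamma$ is non-scalar, and count for a fixed short time $\tau$. The effect of obtaining a click is $\eta(\tau\Gamma+O(\tau^2))$, uniformly in $\eta$. It contributes at least $c\eta$ to $\chi$.

## III. A qubit observed through its fluorescence

Let $L=|g\rangle\langle e|/\sqrt{T_1}$ and $\gamma=\delta/T_1$. Without a drive, the fraction of the emission detected in $n\ge1$ steps is

$$
\eta_n=\eta\,[1-(1-\gamma)^n].
$$

It tends to $\eta(1-e^{-T/T_1})$ as $\delta\to0$. Write $\rho=(I+r\cdot\sigma)/2$, and let $F$ be the Fisher matrix of one record with respect to the Bloch vector $r$. At $r=0$, we have $\chi=\operatorname{Tr}F$.

**Theorem 2.** *Fix $|r|<1$. The Fisher matrices at $r$ of memoryless $n$-step protocols are exactly the real symmetric matrices satisfying*

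$$
F\ge0,\qquad\operatorname{Tr}\big[(I-rr^T)F\big]\le\eta_n. \tag{8}
$$

*Each is attained with one random initial pulse, no further drive, and adaptive detection, all chosen according to $r$ and $F$. The inequality remains valid if the pulses are replaced by arbitrary qubit channels, and hence under any additional decoherence described by such channels.*

For ideal measurements, the right-hand side of (8) is $1$ [10]. Thus $N$ optimally controlled memoryless trajectories are worth exactly $\eta_nN$ ideal measurements.

### A. Adjoint-state derivation of the bound

For a qubit POVM, set $\mathcal C=\sum_k\sqrt{\det E_k}$. This is an average concurrence, and its use is suggested by the decay laws for entanglement along quantum trajectories [12]. Since $\sqrt{\det}$ is superadditive on positive $2\times2$ matrices, $\mathcal C\le1$, and refining a POVM can only lower $\mathcal C$. We prove by induction that

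$$
\mathcal C^2\ge1-\eta_n. \tag{9}
$$

For $n=0$, the effects are scalar and $\mathcal C=1$. For the induction step, refine the first probe measurement to the form (3). In the basis $(g,e)$, the matrix $M_y$ is upper triangular, with diagonal $(\alpha_y,\alpha_y\sqrt{1-\gamma})$. The loss term of $\mathbf K_y^*(E)$ is $|\alpha_y|^2(1-\eta)\gamma E_{gg}|e\rangle\langle e|$. Hence

$$
\det\mathbf K_y^*(E)=|\alpha_y|^4\big[(1-\gamma)\det E+(1-\eta)\gamma E_{gg}^2\big].
$$

After outcome $y$, the remaining $n$ steps define a POVM $(E_k)$, which may depend on $y$. It satisfies (9) and $\sum_k(E_k)_{gg}=1$. The triangle inequality in $\mathbb R^2$ gives

$$
\sum_k\sqrt{\det\mathbf K_y^*(E_k)}\ge|\alpha_y|^2\sqrt{(1-\gamma)(1-\eta_n)+(1-\eta)\gamma}
=|\alpha_y|^2\sqrt{1-\eta_{n+1}} .
$$

Now sum over $y$, using $\sum_y|\alpha_y|^2=1$. A pulse preserves determinants, and randomization averages $\mathcal C$. This proves (9).

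To replace a pulse by a channel $\Theta$, we use the S-lemma [13], as in Hildebrand's treatment of concurrence [14]. It states that if a quadratic form $q_1$ is positive somewhere and $q_1\ge0$ implies $q_2\ge0$, then $q_2-\lambda q_1$ is nonnegative for some $\lambda\ge0$.

On Hermitian matrices, $\det E\ge0$ implies $\det\Theta^*(E)\ge0$. Thus $q(E)=\det\Theta^*(E)-\lambda\det E$ is nonnegative for some $\lambda\ge0$. Its square root is a seminorm and $q(I)=1-\lambda$. Therefore

$$
\sum_k\sqrt{\det\Theta^*(E_k)}\ge\sqrt{\lambda\mathcal C^2+1-\lambda}\ge\mathcal C,
$$

and the induction is unchanged.

Finally, write $E_k=s_kI+e_k\cdot\sigma$ and $p_k=s_k+e_k\cdot r$. Then $F=\sum_ke_ke_k^T/p_k$ and $\det E_k=s_k^2-|e_k|^2$. Using $\sum_ks_k=\sum_kp_k=1$ and Cauchy–Schwarz,

$$
\operatorname{Tr}\big[(I-rr^T)F\big]=1-\sum_k\frac{\det E_k}{p_k}\le1-\mathcal C^2. \tag{10}
$$

Equality holds when $\sqrt{\det E_k}=\mathcal Cp_k$ for all $k$. Equations (9) and (10) prove (8).

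### B. Optimal protocols

Fix a unit vector $a\in\mathbb R^3$, and define $\phi\in(0,\pi/2)$ by $\cos^2\phi=1-\eta_n$. In the eigenbasis of $a\cdot\sigma$, take

$$
E_0=\operatorname{diag}\big(\cos^2u,\ \cos^2(u+\phi)\big),\qquad E_1=I-E_0,\qquad0\le u\le\tfrac\pi2-\phi .
$$

This POVM has $\mathcal C=\cos\phi$. The quantity $\sqrt{\det E_0}-\mathcal Cp_0$ is positive at $u=0$ and negative at the other endpoint, so we can choose $u$ where it vanishes. Then (10) is an equality, and $F$ is the multiple of $aa^T$ that saturates (8).

To implement this POVM, choose a unit vector $\psi$ with $\langle\psi|E_0|\psi\rangle=p_0$, and rotate $\psi$ to $|g\rangle$ by the initial pulse. In the new basis,

$$
\det E_k=(1-\eta_n)(E_k)_{gg}^2,\qquad k=0,1. \tag{11}
$$

Without a drive, the collected light is supported on the vacuum and one single-photon wave packet. An operator $\Pi$ on this two-dimensional space induces the effect

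$$
\mathcal A^*(\Pi)=\begin{pmatrix}\Pi_{00}&\sqrt{\eta_n}\,\Pi_{01}\\ \sqrt{\eta_n}\,\Pi_{10}&\eta_n\Pi_{11}+(1-\eta_n)\Pi_{00}\end{pmatrix},
$$

whose determinant is $\eta_n\det\Pi+(1-\eta_n)\Pi_{00}^2$.

By (11), the Hermitian operators $(\mathcal A^*)^{-1}(E_k)$ are singular. They sum to $I$, so they project on two orthogonal pure states of the $n$ probes. Any two orthogonal multipartite pure states can be perfectly distinguished by measuring the parties in turn, with each basis chosen from the earlier outcomes [15]. This realizes $(E_0,E_1)$ without memory.

By spectral decomposition, every matrix in (8) is a convex combination of these rank-one Fisher matrices and zero. Drawing the corresponding protocol at random completes the proof of Theorem 2.

### C. Comparison with heterodyne measurements

For undriven heterodyne detection, the effect is $\mathcal A^*(vv^\dagger)$ with $v=(1,\zeta)^T$, relative to the standard complex Gaussian law of $\zeta$. Set $\xi=\eta_n(|\zeta|^2-1)/2$. At $r=0$, we have $p=1+\xi$, $|e_z|=|\xi|$ and $\det E=1-\eta_n$. Consequently,

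$$
F_{zz}=\mathbb E\,\frac{\xi^2}{1+\xi}\le\frac{\eta_n^2}{4-2\eta_n},\qquad
\operatorname{Tr}F=\eta_n-(1-\eta_n)F_{zz}.
$$

The parameters of [1] are $\eta=0.24$, $T=9.2\ \mu$s and $T_1=4.15\ \mu$s. With dephasing neglected and $\delta\to0$, they give $\eta_n\approx0.214$, $F_{zz}\le0.013$ and $\operatorname{Tr}F\ge0.95\,\eta_n$.

At the maximally mixed state, this simple scheme thus collects at least 95% of the information available to any memoryless protocol. The small value of $F_{zz}$ is consistent with the wider error bar on $z$ in [1]. A random initial pulse removes the anisotropy.

### D. Beating the bound with a delay line

The memoryless assumption cannot be dropped. Apply $\sigma_x$ at time $T_1\ln2$ and let the qubit decay completely. Before losses, the early and late wave packets are left in the states

$$
|g\rangle\mapsto|0,1\rangle,\qquad|e\rangle\mapsto(|0,0\rangle+|1,1\rangle)/\sqrt2 .
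$$

Let $a_1,a_2$ be the annihilation operators of the collected packets, and set $b=a_1+a_2^\dagger$. Since $[b,b^\dagger]=0$, the quadratures $(b+b^\dagger)/\sqrt2$ and $i(b-b^\dagger)/\sqrt2$ can be measured jointly. A delay line, a beam splitter and two homodyne detectors suffice.

The means of these quadratures are $\sqrt\eta\,r_x$ and $\sqrt\eta\,r_y$. At $r=0$, we have $\langle b^2\rangle=0$ and $\langle b^\dagger b\rangle=1+3\eta/2$, so both variances equal $1+3\eta/2$. The Cramér–Rao inequality gives $F_{xx},F_{yy}\ge\eta/(1+3\eta/2)$. Hence

$$
\chi^*(\eta)\ge\frac{4\eta}{2+3\eta},
$$

which exceeds $\eta$ for $\eta<2/3$. The pulse produces a phase-conjugate copy of the signal, an advantage known for coherent states from [16].

## IV. Concluding remarks

Whether control can compensate for an inefficient detector is decided by the invariant subspaces of the coupling operators. Without shelving, a drive can change the information per trajectory only within bounds proportional to $\eta$. For a fluorescent qubit and a memoryless detector, driving after the initial pulse adds no achievable Fisher matrix.

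The constants in Theorem 1 come from compactness arguments, and we have not estimated their growth with $d$. For the qubit with memory, Section III D doubles the information at small $\eta$, and Theorem 1 limits the gain to a constant factor. We have not determined this factor. When some channels are unmonitored, the upper bounds still apply, but we do not claim a complete classification.

## Appendix A: Estimates underlying (5)

Assume that the couplings do not allow shelving. Suppose that they have a joint eigenspace of dimension at least two. Then they have no other joint eigenspace, since an eigenvector with different eigenvalues would be orthogonal to some vector of the first space and would give shelving. In this situation we shift the joint eigenvalue to zero. If there is no such eigenspace, there are no two nonzero orthogonal invariant subspaces. In both cases we may assume:

$(\ast)$ *Any two nonzero orthogonal invariant subspaces are contained in $\ker\Gamma$.*

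### 1. Emission forces leakage

For an orthogonal projector $P$, let $\ell(P)=\sum_\nu\|(I-P)L_\nu P\|_2^2$. We claim that there is $c_0\in(0,1]$ such that

$$
\ell(P)+\ell(Q)\ge c_0\operatorname{Tr}\big[\Gamma(P+Q)\big] \tag{A1}
$$

for all nonzero projectors with $PQ=0$.

Otherwise, there are such pairs with $s_j^2=\operatorname{Tr}[\Gamma(P_j+Q_j)]>0$ and $\ell(P_j)+\ell(Q_j)=o(s_j^2)$. Passing to a subsequence and exchanging the names if needed, assume that $P_j\to P$, $Q_j\to Q$ and $\operatorname{Tr}(\Gamma P_j)\ge s_j^2/2$. The ranges of $P$ and $Q$ are nonzero, orthogonal and invariant, so they lie in $\ker\Gamma$.

Let $\Pi$ project on $(\ker\Gamma)^\perp$, and set $u_j=\Pi P_j/s_j$. The operators $\Pi$ and $\Gamma$ bound each other up to constants, so $\|u_j\|_2$ is bounded above and away from zero. Along a subsequence, $u_j\to u\ne0$.

Since $L_\nu=L_\nu\Pi$, we have $(I-P_j)L_\nu u_j\to0$. Thus every $L_\nu$ maps $\operatorname{ran}u$ into $\operatorname{ran}P$. The subspace $\operatorname{ran}P+\operatorname{ran}u$ is then invariant, orthogonal to $\operatorname{ran}Q$, and not contained in $\ker\Gamma$. This contradicts $(\ast)$.

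### 2. A norm that decreases under emission

Let $X(t)=e^{t\mathcal L}X$, with $X$ Hermitian and traceless. By Rellich's theorem, its eigenvalues $x_i$ and orthonormal eigenvectors $\psi_i$ can be chosen analytic in $t$. Away from isolated times, the signs of the $x_i$ and an ordering $|x_1|\ge\dots\ge|x_d|$ are locally constant. Define

$$
w_{ij}=\sum_\nu|\langle\psi_j|L_\nu|\psi_i\rangle|^2,\qquad
a_i=\sum_jw_{ij}=\langle\psi_i|\Gamma|\psi_i\rangle,\qquad b_i=|x_i|a_i.
$$

Then $\dot x_i=\sum_j(w_{ji}x_j-w_{ij}x_i)$. We show that the Ky Fan norms $S_l=\sum_{i\le l}|x_i|$ satisfy

$$
\dot S_l\le-c_0b_l+(d+1)\sum_{i>l}b_i. \tag{A2}
$$

If $x_l$ vanishes locally, then $S_l=\|X\|_1$ is nonincreasing and (A2) holds.

Otherwise, let $P$ and $Q$ project on the eigenvectors with $i\le l$ and, respectively, $x_i>0$ and $x_i<0$. Set $\varsigma_i=\operatorname{sign}x_i$ for $i\le l$ and $\varsigma_i=0$ for $i>l$. Then

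$$
\dot S_l=\sum_{i,j}x_iw_{ij}(\varsigma_j-\varsigma_i)\le-|x_l|\,[\ell(P)+\ell(Q)]+\sum_{i>l}b_i .
$$

If $P$ and $Q$ are both nonzero, (A1) gives $\ell(P)+\ell(Q)\ge c_0a_l$, and (A2) follows.

Suppose instead that one of them, say $Q$, is zero. Since $X$ is traceless, some $j>l$ has $|x_j|\ge|x_l|/d$. Applying (A1) to $P$ and $|\psi_j\rangle\langle\psi_j|$ gives $\ell(P)\ge c_0a_l-a_j$. Hence $|x_l|\ell(P)\ge c_0b_l-d\,b_j$, which again proves (A2).

Define positive weights recursively by $c_0\mu_l=1+(d+1)\sum_{i<l}\mu_i$, and set $\mathcal N=\sum_l\mu_lS_l$. This norm is unitarily invariant. With $\Lambda=\sum_l\mu_l$, it satisfies

$$
\|X\|_1\le\mathcal N(X)\le\Lambda\|X\|_1,\qquad
\frac d{dt}\mathcal N(X)\le-\operatorname{Tr}(\Gamma|X|)\quad\text{a.e.} \tag{A3}
$$

Unlike the exponential contraction of [9], this estimate allows information to remain forever in $\ker\Gamma$.

The map $X\mapsto|X|$ is Lipschitz for the Frobenius norm, and $\Phi=e^{\delta\mathcal L}+O(\delta^2)$. Integrating (A3) over one step therefore gives

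$$
\mathcal N(\Phi X)\le\mathcal N(X)-\delta\operatorname{Tr}(\Gamma|X|)+O(\delta^2)\|X\|_1 .
$$

Fix any sequence of pulses, and let $X_t$ be the evolved operator just after the pulse of step $t$. Its trace norm is nonincreasing. Put $\varepsilon=1/(4\Lambda)$. For $\delta$ small enough, depending on $T$ but not on the pulses, summation gives

$$
\mathcal N(X_t)+\delta\sum_{s\le u<t}\operatorname{Tr}(\Gamma|X_u|)\le(1+\varepsilon)\,\mathcal N(X_s),\qquad0\le s\le t\le n. \tag{A4}
$$

### 3. A bounded number of photons erases the initial state

Let $G_{s,t}$ be the propagator from $s$ to $t$ with no emission, that is, the product of the factors $M_0$ and the pulses. Divide the steps into consecutive *epochs*. An epoch starting at $s$ ends at the first $t$ for which $\|G_{s,t}\|^2\le\varepsilon$. The last epoch may be incomplete.

*Each complete epoch contracts $\mathcal N$.* Decomposing according to the last emission, and using $\|\sum_\nu L_\nu XL_\nu^\dagger\|_1\le\operatorname{Tr}(\Gamma|X|)$, we get

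$$
\|X_t\|_1\le\varepsilon\|X_s\|_1+\delta\sum_{s\le u<t}\operatorname{Tr}(\Gamma|X_u|).
$$

By (A3) and (A4), it follows that $4\varepsilon\,\mathcal N(X_t)\le(1+2\varepsilon)\mathcal N(X_s)-\mathcal N(X_t)$. Thus

$$
\mathcal N(X_t)\le q\,\mathcal N(X_s),\qquad q=\frac{1+2\varepsilon}{1+4\varepsilon}<1 .
$$

*Each epoch emits at most $16\Lambda^2+1$ photons on average, from any state.* Consider an interval with $\|G_{s,t}\|^2>\varepsilon$. Let

$$
f_u(\rho)=\delta\sum_{u\le v<t}\operatorname{Tr}(\Gamma\rho_v)
$$

be the mean number of photons emitted before $t$, starting from $\rho$ at time $u$. Let $f^*$ be its maximum over all states and all $u\in[s,t]$.

By (A4), $|f_u(\rho)-f_u(\rho')|\le2(1+\varepsilon)\Lambda\le3\Lambda$. Choose a unit vector $\psi$ with $\|G_{s,t}\psi\|^2>\varepsilon$. Comparing an arbitrary state at time $u$ with the state evolved from $\psi$ gives

$$
f^*\le f_s(\psi)+3\Lambda .
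$$

Starting from $\psi$, the probability of any emission is less than $1-\varepsilon$. Conditioning on the first emission gives

$$
f_s(\psi)\le(1-\varepsilon)(1+f^*).
$$

Hence $f^*\le(1+3\Lambda)/\varepsilon\le16\Lambda^2$. The last step of a complete epoch adds at most one photon.

Set $\theta=1/[32d(d+1)]$, and choose an integer $J$ with $\Lambda q^J\le\theta$. Call the first $J$ epochs the *block*, and put $R=J(16\Lambda^2+1)$. We have shown that, for every sequence of pulses:

- at most $R$ photons are emitted on average during the block;
- if the block is completed, any two initial states end at trace distance $\frac12\|\rho-\rho'\|_1\le\theta$.

### 4. Blinding the detector during the block

Consider now an arbitrary protocol, with $\eta\le1/2$. Whether step $t$ belongs to the block is decided by the earlier pulses, and thus by the record already available. Let $P_t$ be the corresponding projector on the record registers.

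We modify the steps of the block in two ways, leaving the later steps unchanged.

- The *blind* experiment uses $V'$, given by (2) with $\eta=0$.
- The *damped* experiment uses the contraction $\widetilde V$, given by (2) with $\sqrt{1-\eta}$ replaced by $\sqrt{1-2\eta}$.

These maps satisfy

$$
\widetilde V^\dagger\widetilde V=I-\eta\delta\Gamma,\qquad
V'^\dagger\widetilde V=I-(1-\sqrt{1-2\eta})\,\delta\Gamma .
$$

Purify the initial state. Let $\Psi,\Psi',\widetilde\Psi$ be the final global vectors of the true, blind and damped experiments. A subscript $t$ denotes the vector entering step $t$.

In the blind experiment, the detector receives only vacuum during the block. Its record and memory are independent of the system. Given this record, the system evolves under $\Phi$ and a fixed sequence of pulses. The preceding subsection therefore gives

$$
\delta\sum_t\langle\Psi_t'|P_t\Gamma|\Psi_t'\rangle\le R .
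$$

Set $u=1-\|\widetilde\Psi\|^2$ and $v=1-\operatorname{Re}\langle\Psi'|\widetilde\Psi\rangle$. By (6),

$$
u=\eta\delta\sum_t\langle\widetilde\Psi_t|P_t\Gamma|\widetilde\Psi_t\rangle .
$$

By (6) again, Cauchy–Schwarz and $1-\sqrt{1-2\eta}\le2\eta$,

$$
v\le2\eta\delta\sum_t|\langle\Psi_t'|P_t\Gamma|\widetilde\Psi_t\rangle|\le2\sqrt{\eta Ru}.
$$

Also $1-v\le\sqrt{1-u}\le1-u/2$, so $u\le2v$. Together, these inequalities give $v\le8\eta R$.

The vector $\widetilde\Psi$ is obtained from $\Psi$ by inserting a factor $\sqrt{(1-2\eta)/(1-\eta)}$ for each photon lost during the block. This contraction commutes with the record projectors $\Pi_k$. The true and blind laws $p,p'$ of the complete record thus satisfy

$$
\sum_k\sqrt{p_kp_k'}\ge\sum_k\|\Pi_k\widetilde\Psi\|\,\|\Pi_k\Psi'\|\ge1-v .
$$

Consequently, for every initial state,

$$
h(p,p')\le4\sqrt{\eta R}. \tag{A5}
$$

### 5. Conclusion

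Fix $\delta$ and $n$. Let $\Delta\le\sqrt2$ be the supremum of $h$ over all pairs of initial states and all protocols with at most $n$ steps. Take the POVM of such a protocol, and let $\lambda_k^\pm$ be the extreme eigenvalues of $E_k$.

Compare a Haar-random pure state with $I/d$. The difference between their probabilities for outcome $k$ has mean square $\|E_k^\circ\|_2^2/[d(d+1)]$, and both probabilities are at most $\lambda_k^+$. Hence

$$
\chi\le\sum_k\frac{\|E_k^\circ\|_2^2}{\lambda_k^+}\le4d(d+1)\Delta^2. \tag{A6}
$$

Next take two states at trace distance at most $\theta$. Their probabilities for outcome $k$ are at least $\lambda_k^-$ and differ by at most $\theta(\lambda_k^+-\lambda_k^-)$. The function $(\sqrt{p+x}-\sqrt p)^2$ decreases in $p$. It is increasing and convex in $x\ge0$, and vanishes at $x=0$. Using (A6), we obtain

$$
h^2\le\theta\sum_k\Big(\sqrt{\lambda_k^+}-\sqrt{\lambda_k^-}\Big)^2
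\le2\theta\sum_k\frac{\|E_k^\circ\|_2^2}{\lambda_k^+}\le\frac{\Delta^2}4. \tag{A7}
$$

Now run the blind experiment from two arbitrary initial states. The record of the block has the same law for both. If the block is not completed, nothing further is observed. Otherwise, given this record, the two system states are at trace distance at most $\theta$. The memory is uncorrelated with the system and is the same in both cases. What follows is a protocol with at most $n$ steps, so (A7) applies. Averaging $h^2$ over the record of the block shows that the two blind laws are at distance at most $\Delta/2$.

The triangle inequality and (A5) then yield

$$
\Delta\le8\sqrt{\eta R}+\Delta/2,\qquad\text{that is,}\qquad\Delta^2\le256R\,\eta .
$$

For $\eta>1/2$, this bound is trivial. The constant $R$ depends only on the couplings. Together with (A6) and the shift estimate of Section II C, this proves the upper bounds in Theorem 1(c).

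## Appendix B: Estimates underlying (4)

Assume that the $L_\nu$ have no common orthonormal eigenbasis. Write $|v\wedge w|^2=|v|^2|w|^2-|\langle v|w\rangle|^2$, and define

$$
\kappa=\inf\Big\{\sum_k\Big(\sum_\nu|v_k\wedge L_\nu^\dagger v_k|^2\Big)^{1/2}\ :\ \sum_kv_kv_k^\dagger=I\Big\}.
$$

We first show that $\kappa>0$. Otherwise, weak compactness gives a measure on the unit sphere with $\int vv^\dagger=I$, supported on joint eigenvectors of the $L_\nu^\dagger$. Grouping by joint eigenvalue writes $I$ as a sum of positive operators with linearly independent ranges. These operators are the projections of a direct-sum decomposition of $\mathbb C^d$. Being Hermitian, they are orthogonal projections. This gives a common orthonormal eigenbasis, a contradiction.

Fix a small time $\tau$, and let $n_0=\lfloor\tau/\delta\rfloor$. We may extend the protocol so that it has at least $n_0$ steps. After these steps, the rest of the protocol is a POVM on the system and the purified detector. Refine it to a rank-one POVM $(m_km_k^\dagger)$ that also reads the record $y$ of the first $n_0$ steps. This can only increase $\chi$.

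In the isometry of the first $n_0$ steps, let $A$ be the component with no lost photon. Let $\sqrt{(1-\eta)\delta}\,A_{t\nu}$ be the component with exactly one lost photon, in step $t$ and channel $\nu$. With $v_k=A^\dagger m_k$ and $w_{kt\nu}=A_{t\nu}^\dagger m_k$, we have

$$
E_k\ge v_kv_k^\dagger+(1-\eta)\delta\sum_{t,\nu}w_{kt\nu}w_{kt\nu}^\dagger .
$$

Any $E=\sum_au_au_a^\dagger$ satisfies $(\operatorname{Tr}E)^2-\operatorname{Tr}E^2=\sum_{a,b}|u_a\wedge u_b|^2$. Using $\sum_k\operatorname{Tr}E_k=d$, then Cauchy–Schwarz and the triangle inequality, we get

$$
d-1-\chi=\sum_k\frac{(\operatorname{Tr}E_k)^2-\operatorname{Tr}E_k^2}{\operatorname{Tr}E_k}
\ge\frac{2(1-\eta)\delta}d\sum_t\Omega_t^2, \tag{B1}
$$

where $\Omega_t=\sum_k\big(\sum_\nu|v_k\wedge w_{kt\nu}|^2\big)^{1/2}$.

Compare with the uncoupled step $I\otimes|0,0\rangle$. By (7), any run of at most $n_0$ consecutive steps is within $\sqrt{2\tau\|\Gamma\|}$ of its uncoupled version. Applying this to the whole run, and to the runs before and after step $t$, gives

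$$
A=A^0+O(\sqrt\tau),\qquad A_{t\nu}=A_{t\nu}^0+O(\sqrt\tau).
$$

Here $A^0$ is the uncoupled evolution, and $A_{t\nu}^0$ is the same evolution with $L_\nu$ inserted at step $t$.

In the uncoupled evolution, record $y$ has a probability $p_y$ independent of the system. Let $U_{y,t}$ be the product of its pulses up to step $t$. For the outcomes $k$ that contain $y$,

$$
\sum_kv_k^0v_k^{0\dagger}=p_yI,\qquad
w_{kt\nu}^0=U_{y,t}^\dagger L_\nu^\dagger U_{y,t}\,v_k^0 .
$$

The definition of $\kappa$ thus gives $\Omega_t^0\ge\sum_yp_y\kappa=\kappa$.

For any linear map $B$ defined on $\mathbb C^d$, we have $\sum_k|B^\dagger m_k|^2\le d\|B\|^2$. Bilinearity of the wedge product and Cauchy–Schwarz therefore give $|\Omega_t-\Omega_t^0|\le C'\sqrt\tau$, where $C'$ depends only on the couplings.

Choose $\tau$ so that $C'\sqrt\tau\le\kappa/2$. Then (B1) gives

$$
d-1-\chi\ge\frac{(1-\eta)\,n_0\delta\,\kappa^2}{2d}.
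$$

Letting $\delta\to0$ proves the upper bound in (4).
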